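\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\allowdisplaybreaks
\newcommand{\ve}{\varepsilon}

\begin{document}

\title{\bf Local null controllability and hierarchical control across a strong interior degeneracy by nonlinear convection}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the equation $y_t-(a y_x)_x+F(y)_x+c(x)y=G(y)+f\chi_\omega$ on an interval. The Lipschitz coefficient $a$ vanishes at one interior point, to an order less than two, and $\omega$ lies to the left of this point. The function $G$ is Lipschitz and vanishes at zero to an order greater than one. When $F'(0)=0$, no control of the linearized equation affects the right side. We prove that the nonlinear equation can still be controlled. If $F$ is smooth with leading term $\beta y^m$, $m\ge2$, then local null controllability holds, in any given time, if and only if $m$ is odd and $\beta>0$. The cost is of the order of the $m$-th root of the datum, and this is optimal. For an increasing pure power, $c\ge0$ and $G=0$, all bounded data can be driven to zero in a common time. Our control is a sampled feedback, and it also serves as a leader's strategy against two followers. If the datum is small and the followers are heavily penalized, with a weight that is singular enough at the final time, then Nash equilibria exist in mixed strategies and each of them brings the state to zero.
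\end{abstract}

\noindent{\bf Key Words.} Interior degeneracy, nonlinear convection, null controllability, Stackelberg--Nash strategy

\noindent{\bf 2020 Mathematics Subject Classification.} 93B05; 93B07; 35K65; 91A65.

\section{Introduction and main results}

Fix $T>0$ and $x_0\in(0,1)$, and write $Q=(0,1)\times(0,T)$. Let $\omega$ be a nonempty open set with $\overline\omega\subset(0,x_0)$, and let $\omega_1,\omega_2\subset(0,1)$ be open sets whose closures do not contain $x_0$. This paper deals with the problem
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
y_t-(a(x)y_x)_x+F(y)_x+c(x)y=G(y)+f\chi_\omega+u_1\chi_{\omega_1}+u_2\chi_{\omega_2}&\mbox{in }Q,\\[1mm]
y(0,t)=y(1,t)=0&\mbox{in }(0,T),\\[1mm]
y(x,0)=y_0(x)&\mbox{in }(0,1).
\end{array}\right.
\end{equation}
Here $y_0\in L^\infty(0,1)$, $f$ is the leader's control, and $u_1,u_2$ are the followers' controls. All controls are square integrable. We use two conditions.

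\medskip
\noindent{\bf Condition 1} (Strong degeneracy). $a\in W^{1,\infty}(0,1)$, $a(x_0)=0$, and $a(x)\ge\kappa|x-x_0|^K$ for some $\kappa>0$ and $K\in(1,2)$. Moreover, $c\in L^\infty(0,1)$, $F\in C^1(\mathbb R)$, $F(0)=0$, $G$ is globally Lipschitz, and $G(s)=O(|s|^{1+\gamma})$ as $s\to0$ for some $\gamma>0$.

\medskip
\noindent{\bf Condition 2} (Increasing flux of order $m$). $F$ is nondecreasing, and there are real numbers $m>1$ and $\beta,\gamma>0$ such that $F'(s)=\beta m|s|^{m-1}+O(|s|^{m-1+\gamma})$ as $s\to0$.

\medskip
The model case is $a=|x-x_0|^\alpha$ with $1\le\alpha<2$, and $F(y)=y^3$. Condition 1 admits all the strongly degenerate coefficients $a$ of \cite{GYZ}.

By a \emph{solution} we mean a function $y\in L^\infty(Q)\cap C([0,T];L^2(0,1))$ with $\sqrt a\,y_x\in L^2(Q)$ which takes the initial and boundary values and satisfies the equation in $\mathcal D'(Q)$. The derivative $y_x$ is taken separately on each side of $x_0$, while the equation holds across $x_0$. No transmission condition is added. A solution always exists. If $F$ is nondecreasing, it is unique and equals the vanishing viscosity limit (Lemma \ref{wp}).

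If $F'(0)=0$, the linearization of (\ref{eq}) at zero splits into two independent equations, on $(0,x_0)$ and on $(x_0,1)$, and $f$ does not enter the second one. We ask whether the nonlinear equation can be controlled in spite of this.

\begin{definition}
Let $u_1=u_2=0$. Problem (\ref{eq}) is \emph{locally null controllable at time $T$} if, for every $R>0$, every $y_0$ that is small enough in $L^\infty(0,1)$ admits a control $f$ and a solution $y$ with $\|f\|_\infty+\|y\|_\infty\le R$ and $y(\cdot,T)=0$.
\end{definition}

\begin{theorem}\label{T1}
Assume Condition 1. Let $F\in C^\infty(\mathbb R)$ satisfy $F(s)=\beta s^m+O(s^{m+1})$ as $s\to0$, with $\beta\ne0$ and an integer $m\ge2$. Then, for every $T>0$, problem (\ref{eq}) is locally null controllable at time $T$ if and only if $m$ is odd and $\beta>0$.
\end{theorem}

For the Burgers flux $y^2/2$ the failure persists for controls of any size (Proposition \ref{neg}). The positive part has a quantitative form, which holds for real exponents. Set
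\[
N(y_0)=\|y_0\|_{L^\infty(0,x_0)}+\|y_0\|_{L^1(x_0,1)}^{1/m}.
\]

\begin{theorem}\label{T2}
Assume Conditions 1 and 2, and let $u_1=u_2=0$.

\noindent(1) For all $T,R_0>0$ there are $\ve_*,C>0$ with the following property. If $\|y_0\|_\infty\le R_0$ and $N(y_0)\le\ve_*$, then some control with $\|f\|_\infty\le CN(y_0)$ gives $y(\cdot,T)=0$.

\noindent(2) The exponent $1/m$ is optimal. If $T>0$ and $y_*\in L^\infty(0,1)$ does not vanish identically on $(x_0,1)$, there is $k>0$ such that, for small $\epsilon>0$, every null control of $y_0=\epsilon y_*$ satisfies $\|f\|_{L^2}\ge k\epsilon^{1/m}$.

\noindent(3) If $F(s)=\beta|s|^{m-1}s$, $c\ge0$ and $G=0$, there is $T_*>0$ such that every $y_0\in L^\infty(0,1)$ can be driven to zero at every time $T\ge T_*$.
\end{theorem}

We turn to the hierarchical problem. Following \cite{GYZ}, the followers have the costs
\[
J_i=\frac{\alpha_i}2\int_{O_{i,d}\times(0,T)}|y-y_{i,d}|^2\,dxdt+\frac{\mu_i}2\int_{\omega_i\times(0,T)}\sigma^2|u_i|^2\,dxdt,\qquad i=1,2.
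\]
Here $\alpha_i,\mu_i>0$, the open sets $O_{i,d}\subset(0,1)$ and the targets $y_{i,d}\in L^2$ are arbitrary, and
\begin{equation}\label{sigma}
\sigma\in C(0,T),\qquad\sigma\ge1,\qquad\lim_{t\to T}(T-t)^2\log\sigma(t)=+\infty.
\end{equation}
The weight of \cite{GYZ}, which has the form $\exp(C/[t(T-t)]^4)$, satisfies (\ref{sigma}). Follower $i$ chooses $u_i$ in the Hilbert space $\mathcal U_i=\{u:\sigma u\in L^2(\omega_i\times(0,T))\}$.

\begin{definition}
A \emph{sampled feedback} consists of times $0=s_0<s_1<\cdots$ tending to $T$ and of continuous maps $\mathcal F_n:L^2(0,1)\to L^2(\omega\times(s_n,s_{n+1}))$ whose values are bounded pointwise by $1$. The leader plays $f=\mathcal F_n(y(\cdot,s_n))$ on $(s_n,s_{n+1})$.
\end{definition}

Once $y_0$ and the feedback are fixed, $J_1$ and $J_2$ are functions of $(u_1,u_2)$.

\begin{definition}
A \emph{Nash equilibrium} is a pair of Borel probability measures $\pi_i$ on $\mathcal U_i$, with finite second moments, such that $\pi_1$-almost every $u_1$ minimizes $\int J_1(\cdot,u_2)\,d\pi_2(u_2)$ over $\mathcal U_1$, and likewise with the indices exchanged. It is \emph{pure} if both measures are Dirac masses.
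\end{definition}

\begin{theorem}\label{T3}
Assume Conditions 1 and 2. There is a sampled feedback, depending only on $T,\omega,a,c,F,G$, with the following property. For each $R_0>0$ there is $\ve_*>0$ such that, if $\|y_0\|_\infty\le R_0$, $N(y_0)\le\ve_*$, (\ref{sigma}) holds, and $\mu_1,\mu_2$ are large enough, then:

\noindent(1) a Nash equilibrium exists, and a pure one exists if $O_{1,d}=O_{2,d}$ and $y_{1,d}=y_{2,d}$;

\noindent(2) at every Nash equilibrium, $y(\cdot,T)=0$ almost surely.
\end{theorem}

\begin{remark}
In Theorem \ref{T3} the leader acts on one side of $x_0$ and does not need to know the followers' targets. The sets $O_{i,d}$ need not meet $\omega$. On the other hand, unlike in \cite{GYZ}, the potential does not depend on time, the datum is small, and the leader plays a feedback. We do not minimize the leader's cost.
\end{remark}

Hierarchical control of evolution equations goes back to Lions \cite{Li}. Stackelberg--Nash null controllability was obtained in \cite{AFS} for uniformly parabolic equations and in \cite{AAF} for boundary degeneracy. Gao, Yang and Zhang \cite{GYZ} considered (\ref{eq}) with $F=0$ under the assumption $x_0\in\omega$, using the Carleman estimate of Fragnelli and Mugnai \cite{FM}. Cannarsa, Ferretti and Martinez \cite{CFM} proved that the linear equation with $a=|x-x_0|^\alpha$, $0<\alpha<2$, is null controllable from one side exactly when $\alpha<1$. Thus, without convection, a strong degeneracy requires controls on both sides. For boundary degeneracy, first order terms whose coefficient vanishes at the degenerate point are treated in \cite{FT}. For power fluxes without degeneracy, see \cite{Ro}. We know of no earlier result in which a nonlinear term carries a control through a strong interior degeneracy.

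The closest results on the role of parity concern uniformly parabolic systems with an interior coupling. Coron, Guerrero and Rosier \cite{CGR} treated a cubic coupling by the return method. Le Balc'h \cite{LB} and Le Balc'h and Takahashi \cite{LBT} used duality in $L^p$ to construct controls which are odd powers of regular functions. Proposition \ref{K2} is a boundary version of their idea in a Gevrey class. We also use the flatness method \cite{MRR,Mo}, the telescoping argument for observability \cite{Mi,AEWZ}, and an iteration on shrinking time intervals in the spirit of \cite{LR,ACU}.

The mechanism is as follows. The point $x_0$ stops the diffusive flux but transmits the convective one. A small solution therefore behaves like a cascade of two linear equations, where the flux entering the right side is the $m$-th power of the left trace at $x_0$. The difficulty is that convection is a singular perturbation near $x_0$. A left trace of size $\ve$ creates on the right a layer of height $\ve$, although the mass there is only of order $\ve^m$. We handle this by working in $L^\infty$ on the left and in $L^1$ on the right, with a barrier for which convection has the favorable sign on both sides.

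Section 2 contains the well-posedness and the estimates near $x_0$. Section 3 treats the followers' game. In Section 4 we prove an observability inequality and control the limiting cascade. The three theorems are proved in Section 5.

\section{Some technical lemmas}

Condition 1 is assumed from now on. Put $L=\|c\|_\infty+\operatorname{Lip}G$ and $\theta=2-K\in(0,1)$. Fix $0<d<\min\{x_0,1-x_0\}$ such that $\omega\cup\omega_1\cup\omega_2$ does not meet $(x_0-d,x_0+d)$. A \emph{source} is a function $S\in L^2(Q)$ which vanishes for $|x-x_0|<d$. In this section $S$ replaces the three control terms in (\ref{eq}).

Constants $C$ may depend on $T,\omega,d,a,c,F,G$, and on a bound $R$ for $\|y\|_\infty$ once such a bound has been introduced. All time intervals have length at most $T$. Away from $x_0$ the equation is uniformly parabolic, and there we use the classical local estimates and maximum principles \cite{LSU}.

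\subsection{Well-posedness}

\begin{lemma}\label{wp}
For every $y_0\in L^\infty(0,1)$ and every source $S$ there is a solution with
\begin{equation}\label{inf}
\|y\|_{L^\infty(Q)}\le C\big(\|y_0\|_\infty+\|S\|_{L^2(Q)}\big).
\end{equation}
Suppose that $F$ is nondecreasing. Then the solution is unique, it is the limit of the solutions with $a$ replaced by $a+\nu$ as $\nu\to0^+$, and
\begin{equation}\label{kato}
|y|_t-(a|y|_x)_x+|F(y)|_x\le L|y|+|S|\quad\mbox{in }\mathcal D'(Q).
\end{equation}
Moreover, if sources $S_n$ converge weakly to $S$, then $y_n\to y$ in $L^2(Q)$, and $y_n(t)\to y(t)$ in $L^2(0,1)$ for every $t$.
\end{lemma}

\begin{proof}
Let $y^\nu$ solve the problem with coefficient $a+\nu$, with $F$ truncated at a high level. For $k\ge\|y_0\|_\infty$, test the equation with $z_k=(\pm y^\nu-ke^{Lt})_+$. The convection term is an exact derivative and drops out, so
\[
\sup_t\|z_k(t)\|_2^2+\int_Q(a+\nu)(z_k)_x^2\le C\int_Q|S|z_k.
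\]
The right side involves only the region $|x-x_0|\ge d$, where $a$ is bounded below. De Giorgi's iteration, which admits $L^2$ sources in one dimension \cite[Ch.~III, \S7]{LSU}, shows that $z_k=0$ in this region for $k=C(\|y_0\|_\infty+\|S\|_2)$. The inequality then gives $z_k=0$ in $Q$. So (\ref{inf}) holds for $y^\nu$, with $C$ independent of $\nu$ and $F$, and the truncation is inactive.

Testing with $y^\nu$ bounds $\sqrt{a+\nu}\,y^\nu_x$ in $L^2(Q)$. By compactness away from $x_0$ and the uniform bound, a subsequence converges in $L^2(Q)$ to some $y$. Along it, $(a+\nu)y^\nu_x\rightharpoonup ay_x$ and $(a+\nu)|y^\nu|_x\rightharpoonup a|y|_x$ in $L^2(Q)$. Hence $y$ is a solution; its continuity in time follows from boundedness and the theory away from $x_0$. If $F$ is nondecreasing, then $\operatorname{sgn}(s)F(s)=|F(s)|$, and Kato's inequality for $y^\nu$ passes to the limit as (\ref{kato}).

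For uniqueness, first let $y^1,y^2$ solve $y_t-(ay_x)_x+F(y)_x=H$ with the same $H$ and $y_0$. Put $z=y^1-y^2$ and write $F(y^1)-F(y^2)=bz$, with $b\ge0$ bounded. The function $Z=\int_0^t(az_x-bz)\,ds$ satisfies $Z_x=z$. Thus $Z$ is continuous on $\overline Q$ and uniformly Lipschitz in $x$, and
\[
Z_t-aZ_{xx}+bZ_x=0\ \ (x\ne x_0),\qquad Z_x(0,t)=Z_x(1,t)=0,\qquad Z(x,0)=0.
\]
On $[0,x_0)$ define $\Psi$ by $\Psi''=1/a$ and $\Psi(0)=\Psi'(0)=0$. Since $a\le C|x-x_0|$, we have $\Psi'\to+\infty$ at $x_0$. For $\epsilon>0$, the function $Y=\pm Z-\epsilon(\Psi+t)$ is a subsolution with $Y_x(0,t)=0$, and $Y_x(x_0-\delta,t)\le0$ for small $\delta$. The maximum principle gives $Y\le0$. Hence $Z=0$ for $x\le x_0$. The maximum principle on $(x_0+\delta,1)$ now gives $|Z|\le\sup_t|Z(x_0+\delta,t)|\le C\delta$. So $Z=0$.

Consequently, any solution $y$ is the limit of the viscous solutions with the frozen right side $H=G(y)-cy+S$. Two solutions with the same datum therefore inherit the $L^1$ contraction estimate $\|y^1(t)-y^2(t)\|_1\le\int_0^t\|H^1-H^2\|_1\,ds$. Gronwall's lemma gives uniqueness.

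The last assertion follows from the same compactness argument and uniqueness. For fixed $t>0$ one uses the $H^1$ bound on $y_n(t)$ away from $x_0$.
\end{proof}

\subsection{Estimates near the degenerate point}

We use the distance $r=|x-x_0|\in(0,\ell)$ as the variable on each side, where $\ell=x_0$ on the left and $\ell=1-x_0$ on the right. We keep the names $a,c,S$ and set
\[
w(r,t)=y(x_0-r,t),\qquad v(r,t)=y(x_0+r,t).
\]
With the upper sign for $z=v$ and the lower sign for $z=w$,
\begin{equation}\label{side}
z_t-(az_r)_r\pm F'(z)z_r+\tilde cz=S,\qquad z(\ell,t)=0,\qquad \tilde c=c-G(z)/z,\quad|\tilde c|\le L.
\end{equation}

On each side, let $A\phi=(a\phi')'-c\phi$ be the self-adjoint operator in $L^2(0,\ell)$ associated with the form $\int(a\phi'^2+c\phi^2)$. The form domain consists of the $\phi\in L^2\cap H^1_{\rm loc}(0,\ell]$ with $\sqrt a\,\phi'\in L^2$ and $\phi(\ell)=0$. Since $\int a\phi'^2$ is a Dirichlet form, $\|e^{tA}\phi\|_\infty\le e^{Lt}\|\phi\|_\infty$. Testing with functions that are constant near $0$ gives
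\begin{equation}\label{nat}
a\phi'(r)=\int_0^r(A\phi+c\phi)\,ds,\qquad\phi\in D(A).
\end{equation}

For $0<\delta\le\ell$ we introduce the barrier
\begin{equation}\label{psi}
\psi_\delta(r)=\int_r^\ell\frac{\min\{s,\delta\}}{a(s)}\,ds,\qquad\mbox{so that}\qquad0\le\psi_\delta\le C\delta^\theta,\quad\psi_\delta'\le0,\quad(a\psi_\delta')'=-\chi_{(0,\delta)}.
\end{equation}
We also need cut-off functions. Let $\zeta_n(r)=\min\{1,n^{-1}\int_r^{1/n}ds/a\}$ for $r<1/n$, and $\zeta_n=0$ otherwise. Since $1/a$ is not integrable at $0$, we have $\zeta_n=1$ near $0$, and
\begin{equation}\label{cut}
\int_0^\ell|\zeta_n'|\,dr=1,\qquad\int_0^\ell a\zeta_n'^2\,dr=\frac1n.
\end{equation}

The next lemma is used on the left side. It requires no information at $r=0$.

\begin{lemma}\label{left}
Let $0\le b\le C$ and $|\tilde c|\le L$. Let $z\in C([0,\tau];L^2(0,\ell))$ be bounded, with $\sqrt a\,z_r\in L^2$ and $z(\ell,\cdot)=0$. Suppose that
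\[
Pz:=z_t-(az_r)_r-bz_r+\tilde cz=S+E,\qquad|E|\le E_0+E_1\Big(1+\frac{br}a\Big)\chi_{(0,\delta)},
\]
where $S$ is a source and $E_0,E_1\ge0$ are constants. Then
\[
\sup_t\|z(t)\|_\infty\le C\big(\|z(0)\|_\infty+\|S\|_2+E_0+E_1\delta^\theta\big).
\]
\end{lemma}

\begin{proof}
Let $z^1$ solve $Pz^1=S$ on $(d/4,\ell)$ with zero initial and boundary values. Then $|z^1|\le C\|S\|_2$. Since $S=0$ for $r<d$, interior estimates give $|z^1_r|\le C\|S\|_2$ for $d/2\le r\le3d/4$. Multiply $z^1$ by a smooth function which passes from $0$ to $1$ in this interval, and subtract the product from $z$. This reduces the proof to $S=0$, with $E_0$ increased by $C\|S\|_2$.

For $\epsilon>0$ put
\[
Y=e^{Lt}\Big(\|z(0)\|_\infty+E_0t+E_1\psi_\delta+\epsilon\int_r^\ell\frac{ds}a\Big).
\]
By (\ref{psi}) and $b\ge0$, we have $PY\ge|E|$. Also $Y\to\infty$ as $r\to0$. Comparison on $(r_0,\ell)$, for small $r_0$, gives $|z|\le Y$. Let $\epsilon\to0$.
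\end{proof}

In the rest of this section $F$ is nondecreasing and $y$ is a solution with $\|y\|_\infty\le R$. We define the \emph{flux through $x_0$} as a weak-$*$ limit in $L^\infty(0,T)$, along a subsequence:
\begin{equation}\label{h}
h=\lim_{n\to\infty}\int_0^{x_0}F(w(r,\cdot))\,|\zeta_n'(r)|\,dr.
\end{equation}
By (\ref{cut}), $h$ is a limit of averages of $F(w)$ over $0<r<1/n$. The following two lemmas are stated with initial time $0$, and they apply with any initial time.

\begin{lemma}\label{right}
(1) Let $\phi\in C_c^\infty(0,\ell)$ and $\varphi(\cdot,s)=e^{(t-s)A}\phi$. Then $|\varphi|+\frac ar|\varphi_r|\le C\|\phi\|_{C^2}$. With the signs of (\ref{side}),
\begin{equation}\label{dual}
\int_0^\ell z(t)\phi=\int_0^\ell z(0)\,e^{tA}\phi\pm\int_0^th(s)\varphi(0,s)\,ds+\int_0^t\!\!\int_0^\ell\big[\pm F(z)\varphi_r+(G(z)+S)\varphi\big].
\end{equation}
(2) For $0<\delta\le\ell$,
\begin{equation}\label{L1}
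\sup_{s\le t}\|v(s)\|_1+\delta^{-\theta}\int_0^t\!\!\int_0^\delta\Big(|v|+\frac ra|F(v)|\Big)\le C\big(\|v(0)\|_1+\|F(w)\|_\infty+\|S\chi_{(x_0,1)}\|_2\big),
\end{equation}
where the last two norms are taken over the time interval $(0,t)$.
\end{lemma}

\begin{proof}
(1) Both $\varphi$ and $-\varphi_s=A\varphi=e^{(t-s)A}A\phi$ are bounded by $C\|\phi\|_{C^2}$. So (\ref{nat}) gives the bound on $\varphi_r$. In particular $\varphi$ is continuous, $\varphi_r\in L^1$ and $\sqrt a\,\varphi_r\in L^2$. Approximation by $\varphi(\max\{r,\epsilon\},s)$ shows that the test functions below are admissible.

For $z=v$, test the equation with the function equal to $\varphi$ on the right and to $\varphi(0,s)\zeta_n$ on the left. For $z=w$, use $(1-\zeta_n)\varphi$ on the left and $0$ on the right. By (\ref{cut}), the term containing $aw_r\zeta_n'$ tends to zero. By (\ref{h}), the term containing $F(w)\zeta_n'$ tends to $\pm\int h\varphi(0,\cdot)$. The linear terms cancel, because $z(s)$ is in the form domain for almost every $s$. This proves (\ref{dual}).

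(2) Test (\ref{kato}) in the same way, with a nonnegative, nonincreasing function $\psi(r)$ on the right, $\psi(\ell)=0$, and with $\psi(0)\zeta_n$ on the left. This gives
\[
\int_0^\ell|v(t)|\psi+\int_0^t\!\!\int_0^\ell\big(a\psi'|v|_r+|F(v)||\psi'|\big)\le\psi(0)\Big(\|v(0)\|_1+t\|F(w)\|_\infty+\int_0^t\!\!\int_0^\ell(L|v|+|S|)\Big).
\]
For $\psi=\min\{1,k\int_r^\ell ds/a\}$ we have $\int a\psi'|v|_r\,dr\ge0$, since $v(\ell,\cdot)=0$. Letting $k\to\infty$ and using Gronwall's lemma, we bound $\|v(t)\|_1$. For $\psi=\psi_\delta$ we have $\int a\psi'|v|_r\,dr=\int_0^\delta|v|\,dr$, and (\ref{psi}) gives the rest of (\ref{L1}).
\end{proof}

\begin{lemma}\label{smooth}
(1) For $z=v$ or $z=w$,
\[
\|r^6z(t)\|_\infty\le\|r^6z_r(t)\|_2\le Ct^{-3/2}\Big(\sup_{s\le t}\|z(s)\|_1+\|S\|_{L^2((0,\ell)\times(0,t))}\Big).
\]
(2) Let $0<\delta\le\ell/2$, and let $z\in H^1_{\rm loc}(0,\ell]$ satisfy $\|r^6z'\|_2\le B$. Suppose that $|\int z\phi|\le B\delta^{43}\|\phi\|_{C^2}$ for all $\phi\in C_c^\infty(0,\ell)$. Then $|z|\le CB\delta$ on $[\delta,\ell]$.
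\end{lemma}

\begin{proof}
(1) Since $z(\ell)=0$ and $\ell<1$, we have $r^j|z(r)|\le\|r^jz_r\|_2$ for $j\ge0$. Let $B$ be the quantity in parentheses and $D(s)=\int r^8z_r^2\,dr$. Then $\int r^4z^2\le BD^{1/2}$. Multiply (\ref{side}) by $r^6z$. As $\kappa r^2\le a\le C$,
\[
\frac d{ds}\int r^6z^2+\kappa D\le C\Big[\int r^4z^2+D^{1/2}\Big(\int r^4z^2\Big)^{1/2}+\|S(s)\|_2D^{1/2}\Big]\le\frac\kappa2D+C\big(B^2+\|S(s)\|_2^2\big).
\]
Multiply by $s^2$, integrate, and use $2s\int r^6z^2\le\frac\kappa4s^2D+CB^2$. We get $\int_0^ts^2D\,ds\le CB^2$.

Next multiply (\ref{side}) by $r^{10}z_t$. Young's inequality gives
\[
\frac d{ds}\int r^{10}az_r^2\le C\big(D+\|S(s)\|_2^2\big).
\]
Multiply by $s^3$ and integrate, using $\int r^{10}az_r^2\le CD$. This yields $\kappa t^3\int r^{12}z_r^2(t)\le CB^2$. To justify the computation, replace the weight $r$ by $(r-\epsilon)_+$ throughout and let $\epsilon\to0$.

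(2) Each point of $[\delta,\ell]$ lies in an interval $I\subset[\delta,\ell]$ of length $\delta^{14}$. The oscillation of $z$ on $I$ is at most $\delta^7\delta^{-6}B$. Take $\phi\ge0$ supported in the interior of $I$, with $\int\phi=1$ and $\|\phi\|_{C^2}\le C\delta^{-42}$.
\end{proof}

\section{Nash equilibrium}

Assume Condition 2 and fix any sampled feedback. For given $(u_1,u_2)$, Lemma \ref{wp} determines $f$ and $y$ successively on the intervals $(s_n,s_{n+1})$. Since $|f|\le1$, the result is the solution of (\ref{eq}) on $Q$ with this control $f$.

\begin{proposition}\label{nash}
Let $\|y_0\|_\infty\le R_0$. There is $C_1$, depending on $R_0$ and the data but not on $\mu_1,\mu_2$, such that the following holds for $\mu_1,\mu_2\ge2C_1$. A Nash equilibrium exists, and every Nash equilibrium satisfies
\begin{equation}\label{smallu}
\|\sigma u_i\|_2^2\le2C_1/\mu_i\quad\mbox{almost surely},\qquad i=1,2.
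\end{equation}
If $O_{1,d}=O_{2,d}$ and $y_{1,d}=y_{2,d}$, there is a pure equilibrium.
\end{proposition}

\begin{proof}
By (\ref{inf}), $2J_1(0,u_2)\le C_1(1+\|\sigma u_2\|_2^2)$, and symmetrically for $J_2$. Let $(\pi_1,\pi_2)$ be an equilibrium with second moments $k_1,k_2$. Comparison with the strategy $0$ gives $\mu_i\|\sigma u_i\|_2^2\le C_1(1+k_{3-i})$ almost surely. Hence $2k_i\le1+k_{3-i}$, so $k_1,k_2\le1$, and (\ref{smallu}) follows.

The closed-loop state depends continuously in $L^2(Q)$ on $(u_1,u_2)$, for weak sequential convergence. Indeed, Lemma \ref{wp} and the continuity of $\mathcal F_n$ show by induction that $y(s_n)$ and $f|_{(s_n,s_{n+1})}$ converge. As $|f|\le1$, the leader's controls converge in $L^2$, and Lemma \ref{wp} applies once more.

Let $B_i$ be the closed unit ball of $\mathcal U_i$ with the weak topology, which is compact and metrizable. Consider the game in probability measures on $B_1$ and $B_2$. Each expected cost is the sum of a jointly continuous bi-affine function and a bounded, lower semicontinuous, affine function of the player's own measure. So the best response correspondence has nonempty convex values and a closed graph. On a compact convex subset of a locally convex Hausdorff space, such a correspondence has a fixed point \cite{Gl}. A strategy outside $B_i$ costs more than $\mu_i/2\ge C_1$, hence more than the strategy $0$. The fixed point is therefore a Nash equilibrium.

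If the observation regions and the targets coincide, the functional
\[
\frac12\int_{O_{1,d}\times(0,T)}|y-y_{1,d}|^2+\sum_{i=1}^2\frac{\mu_i}{2\alpha_i}\|\sigma u_i\|_2^2
\]
is coercive and weakly sequentially lower semicontinuous. Any minimizer is a pure equilibrium.
\end{proof}

\section{Observability and null controllability of the linear systems}

In this section $0<\tau\le T$, and the constants depend only on $T,\omega,a,c,m,\beta$.

\subsection{Observability from the degenerate point}

The results of this subsection hold on either side of $x_0$.

\begin{lemma}\label{series}
There are $\Phi_j\in C[0,\ell]$, $j\ge0$, with $\Phi_0(0)=1$ and $\Phi_j(0)=0$ for $j\ge1$, such that
\begin{equation}\label{Phi}
(a\Phi_j')'-c\Phi_j=\Phi_{j-1}\quad(\Phi_{-1}=0),\qquad|\Phi_j|+\frac ar|\Phi_j'|\le\frac{C^{j+1}}{j!^2}.
\end{equation}
For $\phi\in L^2(0,\ell)$, the function $e^{\xi A}\phi$ is holomorphic in $\operatorname{Re}\xi>0$ with values in $C[0,\ell]$. Writing $\Gamma\phi(\xi)=(e^{\xi A}\phi)(0)$, we have
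\begin{equation}\label{rep}
\|e^{\xi A}\phi\|_\infty\le e^{C/\operatorname{Re}\xi}\|\phi\|_2\quad(0<\operatorname{Re}\xi\le2T),\qquad e^{tA}\phi=\sum_{j\ge0}(\Gamma\phi)^{(j)}(t)\,\Phi_j\quad(t>0).
\end{equation}
\end{lemma}

\begin{proof}
Let $V\phi(r)=\int_0^ra(s)^{-1}\int_0^s\phi$. Since $a\ge\kappa r^K$ and $j\theta+1\ge(j+1)\theta$,
\[
V(r^{j\theta})\le\frac{r^{(j+1)\theta}}{\kappa\theta^2(j+1)^2}.
\]
So $\Phi(\cdot,\lambda)=\sum_{j\ge0}[V(c+\lambda)]^j1$ is entire in $\lambda$, and
\begin{equation}\label{growth}
|\Phi-1|\le\exp\Big(C\sqrt{(1+|\lambda|)r^\theta}\Big)-1,\qquad a\Phi_r=\int_0^r(c+\lambda)\Phi.
\end{equation}
Write $\Phi=\sum\lambda^j\Phi_j$. Cauchy's estimate on $|\lambda|=(j+1)^2$ gives (\ref{Phi}).

The inverse of $-(A+c)$ has the kernel $\int_{\max\{r,s\}}^\ell1/a\le C\max\{r,s\}^{1-K}$, which is square integrable. Hence there is an orthonormal basis $(e_n)$ with $Ae_n=-\lambda_ne_n$, $\lambda_n\ge-\|c\|_\infty$ and $\sum(1+|\lambda_n|)^{-2}<\infty$.

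The Wronskian $a(e_n'\Phi-e_n\Phi_r)$, taken at $\lambda=-\lambda_n$, is constant. It vanishes, because $ae_n'\to0$ by (\ref{nat}), $a\Phi_r=O(r)$, and $\liminf_{r\to0}r|e_n(r)|=0$. Thus $e_n=e_n(0)\Phi(\cdot,-\lambda_n)$. By (\ref{growth}), $\Phi(r,-\lambda_n)\ge1/2$ when $C(1+|\lambda_n|)r^\theta\le1$. The normalization of $e_n$ gives $|e_n(0)|\le C(1+|\lambda_n|)^{1/(2\theta)}$. Therefore
\[
\|e_n\|_\infty\le|e_n(0)|\sum_j|\lambda_n|^j\|\Phi_j\|_\infty\le Ce^{C\sqrt{|\lambda_n|}}.
\]
Both parts of (\ref{rep}) now follow from the eigenfunction expansion, since the double series converges absolutely.
\end{proof}

\begin{proposition}\label{obs}
For all $\phi\in L^2(0,\ell)$,
\[
\|e^{\tau A}\phi\|_2\le e^{C/\tau}\int_0^\tau|\Gamma\phi(t)|\,dt.
\]
\end{proposition}

\begin{proof}
Let $g=\Gamma\phi$, $I=[3\tau/4,\tau]$ and $B=\sup_{|\xi-\tau|\le\tau/2}|g|$. By (\ref{Phi}), (\ref{rep}) and Cauchy's estimates,
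\[
B\le e^{C/\tau}\|\phi\|_2,\qquad\|e^{\tau A}\phi\|_2\le e^{C/\tau}\sup_{|\xi-\tau|\le\tau/4}|g|.
\]
Apply the two-constants theorem in the disc $|\xi-\tau|<\tau/2$ slit along $I$. It bounds the last supremum by $(\sup_I|g|)^{2\vartheta}B^{1-2\vartheta}$, with an absolute constant $\vartheta\in(0,1/2)$. Since $|g'|\le4B/\tau$ on $I$, we also have $\sup_I|g|^2\le CB\tau^{-1}\int_I|g|$. Hence
\begin{equation}\label{interp}
\|e^{\tau A}\phi\|_2\le e^{C/\tau}\Big(\int_0^\tau|g|\Big)^\vartheta\|\phi\|_2^{1-\vartheta}.
\end{equation}
Fix $q\in(1-\vartheta,1)$ and put $n_j=\|e^{q^j\tau A}\phi\|_2$. On the interval $(q^{j+1}\tau,q^j\tau)$, (\ref{interp}) gives
\[
n_j\le e^{C/(q^j\tau)}\Big(\int_0^\tau|g|\Big)^\vartheta n_{j+1}^{1-\vartheta}.
\]
The sequence $(n_j)$ is bounded and $\sum((1-\vartheta)/q)^j<\infty$. Iterating from $j=0$ proves the claim.
\end{proof}

\subsection{Construction of the controls}

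Work on the left side. Choose an interval $[r_1,r_2]$ contained in $\omega$ (in the variable $r$), and a smooth function $\zeta$ with $\zeta=1$ for $r\le r_1$ and $\zeta=0$ for $r\ge r_2$. If $|g^{(j)}|\le BD^jj!^{3/2}$ for all $j$, set $W[g]=\sum_jg^{(j)}(t)\Phi_j(r)$. By (\ref{Phi}), $W=W[g]$ satisfies
\begin{equation}\label{W}
W_t=(aW_r)_r-cW,\qquad W(0,t)=g(t),\qquad|W|+\frac ar|W_r|\le CBe^{CD^2}.
\end{equation}

\begin{proposition}\label{K1}
There is a linear map $\mathcal K_1^\tau:L^2(0,x_0)\to L^\infty(\omega\times(0,\tau))$, of norm at most $e^{C/\tau^2}$, such that $f=\mathcal K_1^\tau w_0$ satisfies $e^{\tau A}w_0+\int_0^\tau e^{(\tau-s)A}(f(s)\chi_\omega)\,ds=0$.
\end{proposition}

\begin{proof}
Let $\rho_0$ be a Gevrey function of order $3/2$, equal to $1$ on $(-\infty,1/3]$ and to $0$ on $[2/3,\infty)$. Put $W=W[\rho_0(\cdot/\tau)\Gamma w_0]$. By (\ref{rep}), $W=e^{tA}w_0$ for $0<t\le\tau/3$, and $W=0$ for $t\ge2\tau/3$. On $[\tau/3,2\tau/3]$, Cauchy's estimates give (\ref{W}) with $B=e^{C/\tau}\|w_0\|_2$ and $D=C/\tau$.

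Repeat the construction on $[r_1,\ell]$, starting from the regular endpoint $\ell$. That is, replace $\Phi$ by the solution of $(a\tilde\Phi')'=(c+\lambda)\tilde\Phi$ with $\tilde\Phi(\ell)=0$ and $(a\tilde\Phi')(\ell)=1$. Replace $\Gamma w_0$ by $(a\partial_re^{tA}w_0)(\ell)$. The same bounds hold, because $a$ is bounded below on $[r_1,\ell]$ and $|(ae_n')(\ell)|\le C(1+|\lambda_n|)$ by (\ref{nat}). We obtain a solution $\tilde W$ which vanishes at $r=\ell$ and agrees with $W$ for $t\notin[\tau/3,2\tau/3]$.

The function $\bar w=\zeta W+(1-\zeta)\tilde W$ lies in $D(A)$ for $t>0$ and joins $w_0$ to $0$. The control
\[
f=\bar w_t-A\bar w=-\big(a\zeta'(W-\tilde W)\big)_r-a\zeta'(W-\tilde W)_r
\]
has the required support and bound.
\end{proof}

The next proposition drives the right side to zero with a flux of the form $F_0(g)$, where $g$ is a trace that the leader can produce and
\[
F_0(s)=\beta|s|^{m-1}s.
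\]

\begin{proposition}\label{K2}
There is a continuous map $\mathcal K_2^\tau:L^1(0,1-x_0)\to L^\infty(\omega\times(0,\tau))$ with the following properties. For $f=\mathcal K_2^\tau v_0$, there is a solution $\bar w$ of $\bar w_t=A\bar w+f\chi_\omega$ on the left side which vanishes at $t=0$ and $t=\tau$, and
\begin{equation}\label{K2b}
|f|+|\bar w|+\frac ar|\bar w_r|\le e^{C/\tau^2}\|v_0\|_1^{1/m}.
\end{equation}
Its trace $g=\bar w(0,\cdot)$ satisfies, with the operators $A$ and $\Gamma$ of the right side,
\begin{equation}\label{mom}
\int_0^{1-x_0}v_0\,e^{\tau A}\phi\,dr+\int_0^\tau F_0(g(t))\,\Gamma\phi(\tau-t)\,dt=0\qquad\mbox{for all }\phi\in L^2(0,1-x_0).
\end{equation}
\end{proposition}

\begin{proof}
Let $\Theta(\xi)=\xi^{-2}+(\tau-\xi)^{-2}$ and $\rho=e^{-\Lambda\Theta}$, with $\Lambda$ chosen below. Let $X$ be the closure in $L^{m+1}(0,\tau)$ of the space of functions $p_\phi=\rho^m\Gamma\phi$.

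We first show that multiplication by $\rho$ maps $X$ into a Gevrey class. For $s\in(0,\tau)$ put $d_s=\min\{s,\tau-s\}$. Fix $\iota\in(0,1/6)$, depending only on $m$, such that
\[
|\Theta(\xi)-\Theta(s)|\le\frac{\Theta(s)}{4m+2}\qquad\mbox{for }|\xi-s|\le3\iota d_s.
\]
If $|\xi-s|\le\iota d_s$, then (\ref{rep}) and Proposition \ref{obs} give
\[
|\Gamma\phi(\xi)|\le e^{C/d_s}\|e^{(s-2\iota d_s)A}\phi\|_2\le e^{C/d_s}\int_{s-3\iota d_s}^{s-2\iota d_s}|\Gamma\phi|\,dt.
\]
We have $(m+1)(1-\frac1{4m+2})-m(1+\frac1{4m+2})=\frac12$. So, for such $\xi$,
\[
\big|e^{-(m+1)\Lambda\Theta(\xi)}\Gamma\phi(\xi)\big|\le e^{C/d_s-\Lambda\Theta(s)/2}\|p_\phi\|_{m+1}\le e^{-1/d_s^2}\|p_\phi\|_{m+1},
\]
if $\Lambda$ is large, independently of $\tau$. Cauchy's estimates and the inequality $x^j\le j!^{1/2}e^{x^2/2}$ yield
\begin{equation}\label{gev}
|(\rho p)^{(j)}(s)|\le\iota^{-j}j!^{3/2}e^{-1/(2d_s^2)}\|p\|_{m+1}
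\end{equation}
for $p=p_\phi$. By density, (\ref{gev}) holds for all $p\in X$.

Next, (\ref{rep}) and Proposition \ref{obs} on $(\tau/4,\tau/2)$ give $\|e^{\tau A}\phi\|_\infty\le e^{C/\tau^2}\|p_\phi\|_{m+1}$. So $p_\phi\mapsto\int v_0e^{\tau A}\phi$ extends to a linear functional $l$ on $X$ with $\|l\|\le e^{C/\tau^2}\|v_0\|_1$. The functional $\frac\beta{m+1}\|p\|_{m+1}^{m+1}+l(p)$ is strictly convex and coercive on $X$. Its minimizer $p$ satisfies
\begin{equation}\label{EL}
\int_0^\tau F_0(p)\tilde p\,dt+l(\tilde p)=0\quad\mbox{for all }\tilde p\in X,\qquad\beta\|p\|_{m+1}^m\le\|l\|.
\end{equation}
It depends continuously on $v_0$, because $(F_0(s)-F_0(s'))(s-s')\ge2^{1-m}\beta|s-s'|^{m+1}$.

Put $g(t)=(\rho p)(\tau-t)$. Since $F_0(p)\rho^m=F_0(\rho p)$, equation (\ref{EL}) with $\tilde p=p_\phi$ is exactly (\ref{mom}). Finally set $\bar w=\zeta W[g]$ and $f=\bar w_t-A\bar w$ on the left side. By (\ref{gev}), all derivatives of $g$ vanish at $0$ and $\tau$. The bound (\ref{K2b}) and the continuity of $v_0\mapsto f$ follow from (\ref{W}), (\ref{gev}) and (\ref{EL}).
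\end{proof}

\section{Null controllability of the semilinear system}

Write $U=u_1\chi_{\omega_1}+u_2\chi_{\omega_2}$. Condition 2 is assumed in Subsections 5.1 and 5.2. We may take the same $\gamma\le\min\{1,m-1\}$ in both conditions.

\subsection{One cycle of the feedback}

Let $[\,\cdot\,]$ denote pointwise truncation to $[-1,1]$. A \emph{cycle} of length $4\tau$ is the control
\begin{equation}\label{cycle}
f(t)=\left\{\begin{array}{ll}
[\mathcal K_1^\tau w(\cdot,0)](t),&0<t<\tau,\\[1mm]
{[\mathcal K_2^\tau v(\cdot,2\tau)]}(t-2\tau),&2\tau<t<3\tau,\\[1mm]
0,&\tau<t<2\tau\mbox{ or }3\tau<t<4\tau.
\end{array}\right.
\end{equation}

\begin{proposition}\label{step}
There is $\eta>0$, depending only on $m,\gamma,K$, and for each $R$ there is $C_0$, such that the following holds. Let $0<\ve\le e^{-C_0/\tau^2}$. Let $y$ be the solution on $(0,4\tau)$ with the control (\ref{cycle}), and suppose that
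\[
\|y\|_\infty\le R,\qquad N(y(0))\le\ve,\qquad\|U\|_{L^2((0,1)\times(0,4\tau))}\le\ve^{m+1}.
\]
Then $\|f\|_\infty\le e^{C_0/\tau^2}\ve$ and $N(y(4\tau))\le\ve^{1+\eta}$.
\end{proposition}

\begin{proof}
Let $M$ denote any quantity of the form $e^{C/\tau^2}$, with $C$ independent of $C_0$, $\tau$ and $\ve$. Define $\delta$ and $\delta_1$ by
\[
\delta^{43}=\ve^\gamma,\qquad\delta_1^{43}=\delta^\theta.
\]
If $C_0$ is large, both are less than $\ell/2$ on either side, and $M\ve\le1$ for each of the finitely many $M$ below.

\emph{Step 1. Bounds.} On $(0,2\tau)$, Proposition \ref{K1} gives $|f|\le M\ve$. Lemma \ref{left} with $b=F'(w)$ then gives $|w|\le M\ve$. Since $|F(s)|\le C|s|^m$ for $|s|\le R$, (\ref{L1}) gives $\|v(2\tau)\|_1\le M\ve^m$. By (\ref{K2b}), the second control is also bounded by $M\ve$. So the truncations are inactive, and the same estimates hold on $(0,4\tau)$:
\begin{equation}\label{b1}
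|f|+|w|\le M\ve,\qquad|h|+\|v(t)\|_1\le M\ve^m,\qquad\int_0^{4\tau}\!\!\int_0^{\varrho}\Big(|v|+\frac ra|F(v)|\Big)\le M\ve^m\varrho^\theta\quad(0<\varrho\le\ell).
\end{equation}
By Lemma \ref{smooth}(1), for $t\ge\tau$,
\begin{equation}\label{b2}
\|r^6w_r(t)\|_2\le M\ve,\qquad\|r^6v(t)\|_\infty\le\|r^6v_r(t)\|_2\le M\ve^m.
\end{equation}

\emph{Step 2. The left state at time $2\tau$.} Let $t\in[\tau,2\tau]$ and use (\ref{dual}) for $w$. The terms containing $w(\cdot,0)$ and $f$ cancel, by Proposition \ref{K1}. Since $r/a$ is integrable, (\ref{b1}) bounds the other terms, and
\[
\Big|\int w(t)\phi\Big|\le M\ve^{1+\gamma}\|\phi\|_{C^2}=M\ve\delta^{43}\|\phi\|_{C^2}.
\]
By (\ref{b2}) and Lemma \ref{smooth}(2), $|w|\le M\ve(\delta+\chi_{(0,\delta)})$ on $[\tau,2\tau]$. The function $(t-\tau)w$ vanishes at $t=\tau$ and solves the equation of Lemma \ref{left} with $S=(t-\tau)U$ and $E=w$. Hence
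\[
\|w(2\tau)\|_\infty\le M\ve\delta^\theta.
\]

\emph{Step 3. The flux through $x_0$.} Let $\bar w$ and $g$ be given by Proposition \ref{K2} for $v_0=v(\cdot,2\tau)$. Shift them to $(2\tau,3\tau)$ and extend them by zero to $(3\tau,4\tau)$. On $(2\tau,4\tau)$, the difference $z=w-\bar w$ satisfies
\[
z_t-(az_r)_r-bz_r+cz=U+G(w)+b\bar w_r,\qquad0\le b=F'(w)\le M\ve^\gamma.
\]
We have $r/a\le C/\delta$ for $r\ge\delta$. So (\ref{K2b}) gives
\[
|G(w)+b\bar w_r|\le M\ve^{1+\gamma}\delta^{-1}+M\ve\frac{br}a\chi_{(0,\delta)}.
\]
Lemma \ref{left} and Step 2 yield $|w-\bar w|\le M\ve\delta^\theta$. In particular,
\begin{equation}\label{wend}
\|w(t)\|_\infty\le M\ve\delta^\theta\qquad\mbox{for }3\tau\le t\le4\tau.
\end{equation}
As $r\to0$, $\bar w(r,t)\to g(t)$ uniformly. Also $|F'(s)|\le M\ve^{m-1}$ and $|F(s)-F_0(s)|\le M\ve^{m+\gamma}$ on an interval containing the values of $w$ and $g$. The definition (\ref{h}) therefore gives
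\begin{equation}\label{flux}
\|h-F_0(g)\|_{L^\infty(2\tau,4\tau)}\le M\ve^m\delta^\theta.
\end{equation}

\emph{Step 4. The right state.} For $r\ge\delta$ and $t\ge2\tau$, (\ref{b2}) gives
\[
\frac ra|F(v)|+|G(v)|\le C\delta^{-1}|v|^{1+\gamma}\le M\delta^{-7}\ve^\gamma|v|\le M\delta^\theta|v|.
\]
For $r<\delta$ we use $|G(v)|\le L|v|$ and the last bound in (\ref{b1}). Together these give
\begin{equation}\label{err}
\int_{2\tau}^{4\tau}\!\!\int_0^\ell\Big(\frac ra|F(v)|+|G(v)|\Big)\le M\ve^m\delta^\theta.
\end{equation}
Let $t\in[3\tau,4\tau]$. Write (\ref{dual}) for $v$ on $(2\tau,t)$, and subtract (\ref{mom}) with $e^{(t-3\tau)A}\phi$ in place of $\phi$. By (\ref{flux}) and (\ref{err}),
\[
\Big|\int v(t)\phi\Big|\le M\ve^m\delta^\theta\|\phi\|_{C^2}=M\ve^m\delta_1^{43}\|\phi\|_{C^2}.
\]
Lemma \ref{smooth}(2) gives $|v(r,t)|\le M\ve^m\delta_1$ for $r\ge\delta_1$. Combining this with (\ref{b1}) for $\varrho=\delta_1$, we find $t_*\in[3\tau,4\tau]$ such that $\|v(t_*)\|_1\le M\ve^m\delta_1^\theta$. Now (\ref{L1}) on $(t_*,4\tau)$ and (\ref{wend}) give $\|v(4\tau)\|_1\le M\ve^m\delta_1^\theta$.

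We conclude that $N(y(4\tau))\le M\ve\delta_1^{\theta/m}=M\ve^{1+2\eta}$, where $2\eta=\gamma\theta^2/(43^2m)$. If $C_0$ is large, then $M\ve^\eta\le1$.
\end{proof}

\subsection{Proof of Theorems \ref{T2} and \ref{T3}}

Put
\[
q=(1+\eta)^{-1/2},\qquad t_n=T(1-q^n),\qquad4\tau_n=t_{n+1}-t_n=(1-q)(T-t_n).
\]
The leader plays the cycle (\ref{cycle}) with $\tau=\tau_n$ on each interval $(t_n,t_{n+1})$. This is a sampled feedback which depends only on $T,\omega,a,c,F,G$.

Let $\|y_0\|_\infty\le R_0$ and $\|U\|_{L^2(Q)}\le1$. Since $|f|\le1$, (\ref{inf}) gives a bound $R$ for $\|y\|_\infty$. Take the corresponding $C_0$ and set $\ve_*=e^{-C_0/\tau_0^2}$. Suppose that $N(y_0)\le\ve_0\le\ve_*$, and put $\ve_n=\ve_0^{(1+\eta)^n}$. Since $\tau_n^{-2}=(1+\eta)^n\tau_0^{-2}$,
\[
e^{C_0/\tau_n^2}\ve_n=(\ve_0/\ve_*)^{(1+\eta)^n}\le\ve_0/\ve_*\le1.
\]
Assume also that
\begin{equation}\label{Un}
\|U\|_{L^2((0,1)\times(t_n,t_{n+1}))}\le\ve_n^{m+1}\qquad\mbox{for all }n.
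\end{equation}
Proposition \ref{step} then gives, by induction, $N(y(t_n))\le\ve_n$ and $\|f\|_\infty\le\ve_0/\ve_*$. As $y\in C([0,T];L^2)$, it follows that $y(\cdot,T)=0$.

\begin{proof}[Proof of Theorem \ref{T2}]
(1) If $y_0=0$, take $f=0$. Otherwise use the construction above with $U=0$ and $\ve_0=N(y_0)$.

(2) Suppose that $y(\cdot,T)=0$ and $\|f\|_2\le k\epsilon^{1/m}$, with $k,\epsilon\le1$. By (\ref{inf}), $\|y\|_\infty\le C(\epsilon+k\epsilon^{1/m})$. Hence $|h|\le\|F(w)\|_\infty\le C(\epsilon^m+k^m\epsilon)$, and the right side of (\ref{L1}) is at most $C\epsilon$.

Since $e^{TA}$ is self-adjoint and injective, there is $\phi\in C_c^\infty(0,1-x_0)$ with $\int y_*(x_0+r)\,e^{TA}\phi\,dr=1$. Use (\ref{dual}) for $v$, and split the integrals at $r=\delta$ as in Step 4. We get
\[
\epsilon\le C\epsilon\big(\epsilon^{m-1}+k^m+\delta^\theta+\delta^{-1}\epsilon^{\gamma/m}\big).
\]
This is impossible if $k$ and $\delta$ are fixed small and $\epsilon$ is then small enough.

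(3) Let $f=0$ at first. Put $Y=C_2(1+t^{-1/(m-1)})(1+x)$. Since $F(Y)_x\ge\beta mC_2^m(1+t^{-m/(m-1)})$ and $a'$ is bounded, $Y$ is a supersolution of all the viscous equations when $C_2$ is large. Likewise $-Y$ is a subsolution. As $Y\to\infty$ when $t\to0$, we get $|y|\le R_0:=4C_2$ for $t\ge1$, whatever $y_0$ is.

On each side $A+c$ has a bounded inverse, so $\int y^2\le C\int ay_x^2$. The energy identity for the viscous solutions then shows that $\|y(t)\|_2$ decays exponentially for $t\ge1$, uniformly in $y_0$.

On the left side, let $\lambda=1/(1+\psi_\ell(0))$. The function $R_0e^{-\lambda(t-1)}(1+\psi_\ell)+\epsilon\int_r^\ell ds/a$ is a supersolution for the operator $P$ of Lemma \ref{left}, with $b=F'(w)$ and $\tilde c=c\ge0$. As in that lemma, $\|w(t)\|_\infty\le Ce^{-\lambda t}$ for $t\ge1$.

Thus $N(y(t))\to0$ uniformly in $y_0$. After a time which does not depend on $y_0$, part (1) drives the state to zero in one more unit of time. It then stays at zero with $f=0$.
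\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Use the feedback above. Part (1) is contained in Proposition \ref{nash}.

For part (2), take $\ve_0=\ve_*$, so that $\ve_n=e^{-C_0/\tau_n^2}$. For $t\in(t_n,t_{n+1})$, (\ref{sigma}) gives
\[
\ve_n^{-(m+1)}\le e^{C/(T-t)^2}\le C_\sigma\,\sigma(t),
\]
with $C_\sigma\ge1$ independent of $n$. So (\ref{Un}) and $\|U\|_2\le1$ hold whenever $\|\sigma u_1\|_2+\|\sigma u_2\|_2\le1/C_\sigma$. By (\ref{smallu}), this is true almost surely at every Nash equilibrium once $\mu_1,\mu_2$ are large.
\end{proof}

\subsection{The obstruction and the proof of Theorem \ref{T1}}

The following result needs neither monotonicity of $F$ nor uniqueness.

\begin{proposition}\label{neg}
Assume Condition 1, and let $u_1=u_2=0$. Let $y$ be any solution, for any control $f$, with $\|y\|_\infty\le R$. Suppose that $y_0$ does not vanish identically on $(x_0,1)$, and that one of the following holds:

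\noindent(1) $F\ge0$ on $[-R,0]$, and $y_0\ge0$ on $(x_0,1)$;

\noindent(2) $F\le0$ on $[0,R]$, and $y_0\le0$ on $(x_0,1)$.

\noindent Then $y(\cdot,T)$ has no zero in $(x_0,1)$.
\end{proposition}

\begin{proof}
Replacing $y$ by $-y$ exchanges the two cases, so assume (1). Let $v_-=\max\{-v,0\}$, and take the cut-off functions $\zeta_n$ on the right side. Multiply the equation of $v$ by $-(1-\zeta_n)\min\{kv_-,1\}$ and let $k\to\infty$. Using (\ref{cut}), we obtain
\[
\int_0^\ell(1-\zeta_n)v_-(t)+\int_0^t\!\!\int_0^\ell F(-v_-)|\zeta_n'|\le L\int_0^t\!\!\int_0^\ell v_-+Cn^{-1/2}\|\sqrt a\,v_r\|_{L^2}.
\]
The second term is nonnegative. Letting $n\to\infty$ and using Gronwall's lemma, we get $v\ge0$. By (\ref{side}), $v$ solves a linear equation with bounded coefficients, which is uniformly parabolic on compact subintervals of $(0,\ell)$. Since $v(\cdot,0)\not\equiv0$, the strong maximum principle gives $v(\cdot,T)>0$.
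\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
If $\beta<0$, then $F\le0$ on $[0,R]$ for small $R$. If $\beta>0$ and $m$ is even, then $F\ge0$ on $[-R,0]$ for small $R$. In both cases Proposition \ref{neg} excludes local null controllability at every time.

Let $m$ be odd and $\beta>0$. Then $F$ is increasing near $0$, and we can modify it outside a neighborhood of $0$ so that Condition 2 holds. Theorem \ref{T2}(1) and (\ref{inf}) give a null control for the modified equation with $\|f\|_\infty+\|y\|_\infty\le C\|y_0\|_\infty^{1/m}$, provided that $\|y_0\|_\infty$ is small. For small enough data, $y$ stays in the neighborhood where $F$ was not changed, and so it solves (\ref{eq}).
\end{proof}

\begin{thebibliography}{99}

\bibitem{ACU} F. Alabau-Boussouira, P. Cannarsa and C. Urbani, Exact controllability to eigensolutions for evolution equations of parabolic type via bilinear control, NoDEA Nonlinear Differential Equations Appl. 29 (2022).

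\bibitem{AEWZ} J. Apraiz, L. Escauriaza, G. Wang and C. Zhang, Observability inequalities and measurable sets, J. Eur. Math. Soc. 16 (2014), 2433--2475.

\bibitem{AAF} F. D. Araruna, B. S. V. Ara\'ujo and E. Fern\'andez-Cara, Stackelberg--Nash null controllability for some linear and semilinear degenerate parabolic equations, Math. Control Signals Systems 30 (2018).

\bibitem{AFS} F. D. Araruna, E. Fern\'andez-Cara and M. C. Santos, Stackelberg--Nash exact controllability for linear and semilinear parabolic equations, ESAIM Control Optim. Calc. Var. 21 (2015), 835--856.

\bibitem{CFM} P. Cannarsa, R. Ferretti and P. Martinez, Null controllability of parabolic equations with interior degeneracy and one-sided control, arXiv:1807.00026.

\bibitem{CGR} J.-M. Coron, S. Guerrero and L. Rosier, Null controllability of a parabolic system with a cubic coupling term, SIAM J. Control Optim. 48 (2010), 5629--5653.

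\bibitem{FT} J. C. Flores and L. de Teresa, Null controllability of one dimensional degenerate parabolic equations with first order terms, arXiv:1907.03321.

\bibitem{FM} G. Fragnelli and D. Mugnai, Carleman estimates and observability inequalities for parabolic equations with interior degeneracy, Adv. Nonlinear Anal. 2 (2013), 339--378.

\bibitem{GYZ} H. Gao, W. Yang and M. Zhang, Hierarchical control for the semilinear parabolic equations with interior degeneracy, arXiv preprint, October 2023.

\bibitem{Gl} I. L. Glicksberg, A further generalization of the Kakutani fixed point theorem, with application to Nash equilibrium points, Proc. Amer. Math. Soc. 3 (1952), 170--174.

\bibitem{LSU} O. A. Ladyzhenskaya, V. A. Solonnikov and N. N. Ural'tseva, Linear and Quasilinear Equations of Parabolic Type, American Mathematical Society, Providence, 1968.

\bibitem{LB} K. Le Balc'h, Null-controllability of two species reaction-diffusion system with nonlinear coupling: a new duality method, arXiv:1802.09187.

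\bibitem{LBT} K. Le Balc'h and T. Takahashi, Null-controllability of cascade reaction-diffusion systems with odd coupling terms, arXiv:2212.07647.

\bibitem{LR} G. Lebeau and L. Robbiano, Contr\^ole exact de l'\'equation de la chaleur, Comm. Partial Differential Equations 20 (1995), 335--356.

\bibitem{Li} J.-L. Lions, Some remarks on Stackelberg's optimization, Math. Models Methods Appl. Sci. 4 (1994), 477--487.

\bibitem{MRR} P. Martin, L. Rosier and P. Rouchon, Null controllability of one-dimensional parabolic equations by the flatness approach, SIAM J. Control Optim. 54 (2016), 198--220.

\bibitem{Mi} L. Miller, A direct Lebeau--Robbiano strategy for the observability of heat-like semigroups, Discrete Contin. Dyn. Syst. Ser. B 14 (2010), 1465--1485.

\bibitem{Mo} I. Moyano, Flatness for a strongly degenerate 1-D parabolic equation, Math. Control Signals Systems 28 (2016).

\bibitem{Ro} R. Robin, Small-time global null controllability of generalized Burgers' equations, arXiv:2206.05931.

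\end{thebibliography}

\end{document}
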